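# FULL ADAPTATION FOR AN UNKNOWN LINK IN RANDOMLY SAMPLED TWO-WAY TABLES AND PAIRED COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a table in which the distribution of a response depends in an unknown way on the sum of a row effect and a column effect. Examples are the Bradley–Terry, Rasch and two-way transformation models with the link unspecified. Suppose that the effects are drawn from densities bounded above and below on compact intervals, that the response is strictly stochastically increasing in their sum, and that the Fisher information is integrable. Cells are sampled at random at a bounded rate, and the number of columns is at most a constant times the number of rows. We construct a noniterative estimator of each standardized row effect which is asymptotically as accurate as if the link, the response distribution and all other effects were known. No further smoothness is needed, and the number of observations per row may diverge arbitrarily slowly. The spacing of the effects is found from an eigenvector problem in which the link does not appear.

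*Key words and phrases.* Adaptive estimation, Bradley–Terry model, link function, Rasch model, removable interaction.

## 1. Introduction

In a generalized linear model with two factors, a response in row $i$ and column $j$ satisfies

$$Y\sim P_{a_i+b_j},\qquad 1\le i\le m,\quad 1\le j\le m', \tag{1.1}$$

where $a_i$ and $b_j$ are unknown effects and $\{P_t\}$ is a family of distributions on the line. The family is ordinarily specified through a link and an error distribution. Here it is unknown. A fixed strictly increasing transformation of $Y$ loses no information, so we suppose that $0\le Y\le1$ and call $g(t)=\int y\,dP_t(y)$ the link. The origin and unit of the effects can be absorbed into the family, so our targets are

$$a_i^*=(a_i-\bar a)/\sigma_m,$$

where $\bar a$ and $\sigma_m^2$ are the mean and variance of $a_1,\dots,a_m$.

We treat the effects as random. The cells contain independent Poisson numbers of responses with known mean $\lambda$, and the responses are independent given the effects. Thus $L=\lambda m'$ is the expected number of responses in a row.

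Let $s_t$ and $I(t)$ be the score and Fisher information of $\{P_t\}$, and put $\bar I(a)=E\,I(a+b_1)$. If the family and all the other effects were known, an efficient estimator of $a_i$ would have error

$$\frac1{L\bar I(a_i)}\sum_{Y\text{ in row }i}s_{a_i+b_j}(Y)+o_p(L^{-1/2}). \tag{1.2}$$

We show that (1.2) can be attained without this knowledge.

Weisberg and Welsh (1994) asked whether one can adapt for an unknown link. For a fixed number of predictors $X$ with a smooth density, they obtained root-$n$ estimators of the direction of the coefficient vector $\beta$ by alternating smoothing with scoring. Their information matrix involves $X-E(X\mid X^T\beta)$, so information is in general lost unless that regression is linear. Their theory also excludes factors, although these are the predictors in several applications they mention, including test items and contingency tables, and in the experiment they analyze. For two factors with many levels, the full adaptation they sought turns out to be possible.

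The obstacle is the spacing of the effects. Row means estimate an unknown increasing function of the $a_i$. To attain (1.2), we must undo this function with error $o_p(L^{-1/2})$, which is smaller than the error in any one effect. We use the following observation. If $w(u,v)=g\{e(u)+f(v)\}$, then $w\,(de+df)$ is an exact differential. Consequently

$$\int_0^u w(x,v)\,de(x)-\int_0^v w(u,x)\,df(x) \tag{1.3}$$

is a function of $u$ plus a function of $v$. Given $w$, this restriction is linear in $(e,f)$ and free of $g$.

For a $K\times K$ array $W$ and vectors $e,f\in R^K$, the discrete form of (1.3) is

$$T_{kl}(W;e,f)=\sum_{r<k}\frac{W_{rl}+W_{r+1,l}}2(e_{r+1}-e_r)-\sum_{r<l}\frac{W_{kr}+W_{k,r+1}}2(f_{r+1}-f_r). \tag{1.4}$$

Let $T^\circ$ be the residual array after fitting row and column means to $T$. Write $\|\cdot\|$ for the root mean square of a vector or array.

Take $K=\lceil L^{1/2}\rceil$ and $\kappa=\lceil K^{1/2}\rceil$, and assign each response at random to one of three equally likely parts. Empty means and ratios with zero denominator are set to 0. The estimator is computed as follows.

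(a) Rank the rows by their means in the first part, breaking ties at random. Group $k$ consists of the rows with ranks in $((k-1)m/K,km/K]$. Group the columns in the same way. Write $k(i)$ and $l(j)$ for the groups of row $i$ and column $j$.

(b) Let $\hat W_{kl}$ be the mean of the second-part responses in the block formed by row group $k$ and column group $l$.

(c) Minimize $\|T^\circ(\hat W;e,f)\|$ subject to $\sum e_k=\sum f_l=0$ and $\|e\|^2+\|f\|^2=1$. Let $\hat\alpha$ be the affine transform of the minimizing $e$ for which the $m$ values $\hat\alpha_{k(i)}$ have mean 0, variance 1 and nonnegative correlation with $k(i)$.

(d) Divide $[0,1]$ into $2^{\lceil\log_2\kappa\rceil}$ equal intervals. Let $\hat p_{kl}(y)$ be the proportion of second-part responses in block $(k,l)$ which fall in the interval containing $y$. Put $k'=k+\kappa$ if $k\le K/2$ and $k'=k-\kappa$ otherwise. Define

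$$\hat s_{kl}(y)=\frac{2\{\hat p_{k'l}(y)^{1/2}-\hat p_{kl}(y)^{1/2}\}}{(\hat\alpha_{k'}-\hat\alpha_k)\,\hat p_{kl}(y)^{1/2}},\quad\text{truncated at }\pm\kappa .$$

(e) Let $S_i$ and $Q_i$ be $3/L$ times the sums of $\hat s_{k(i)l(j)}(Y)$ and of its square over the third-part responses in row $i$. Let $\bar S_k$ and $\bar Q_k$ be their averages over group $k$. With $k=k(i)$, compute

$$\hat\alpha_k+(S_i-\bar S_k)/\bar Q_k. \tag{1.5}$$

Repeat these steps with the three parts permuted cyclically. Our estimator $\hat a_i$ is the average of the three values of (1.5), and $\hat I_i$ is the average of the three values of $\bar Q_{k(i)}$.

There is an extensive theory for (1.1) and its paired comparison version when the family is known. Haberman (1977) treated the Rasch model and Simons and Yao (1999) the Bradley–Terry model. Gao, Shen and Zhang (2023) obtained expansions like (1.2) for the logistic link on sparse random graphs, and Han, Xu and Chen (2023) proved uniform consistency for general known families.

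When the link is unknown, uniqueness of the additive scale goes back to Luce and Tukey (1964), and Gao (2020) proved identification in network models. Fitting methods were proposed by Kruskal (1965), Oliveira, Ailon and Davidov (2018) and Yamasaki (2026). Shah, Balakrishnan, Guntuboyina and Wainwright (2017) and Chatterjee and Mukherjee (2019) gave rates for estimating the table of probabilities, which does not require the spacing of the effects. Qu, Chen, Yan and Chen (2024) obtained inference for network effects when an observed continuous covariate supplies the scale. Fang, Han, Luo and Xu (2026) give a recent survey. We know of no earlier efficient estimator for a growing number of effects with the link unknown, even for smooth links and binary responses.

Several of our ingredients are familiar. Sorting and pooling were used by Ramsay (1991) and Chan and Airoldi (2014). Horowitz (2001) removed an unknown link by taking ratios of partial derivatives, for observed predictors and smooth regressions, and (1.3) is an integrated form of that device. Steps (d) and (e) follow the approach to adaptation of Stone (1975), Bickel (1982) and Schick (1986). The new elements are step (c) and its accuracy when the predictors are unobserved and only the Fisher information is controlled.

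Section 2 states the results, Section 3 treats computation and examples, and Section 4 discusses limitations. The main proofs are in the Appendix.

## 2. Results

The family and the distributions of the effects are fixed, while $m$, $m'$ and $\lambda$ vary. We use four conditions.

(i) Either $(a_i)$ and $(b_j)$ are independent i.i.d. sequences, or $m=m'$ and the pairs $(a_i,b_i)$ are i.i.d. The variables $a_1$ and $b_1$ lie in compact intervals $\mathcal A$ and $\mathcal B$, on which they have densities bounded away from 0 and $\infty$. The unit is chosen so that $\operatorname{Var}a_1=1$.

(ii) For $t\in\mathcal A+\mathcal B$, $P_t$ has density $q_t^2$, with $q_t\ge0$, relative to a $\sigma$-finite measure $\nu$. The map $t\mapsto q_t$ is absolutely continuous in $L^2(\nu)$, and $I(t)=4\|\dot q_t\|_\nu^2$ is integrable.

(iii) The link is not constant on any interval. The functions $F(a)=Eg(a+b_1)$ and $G(b)=Eg(a_1+b)$ have positive derivatives on $\mathcal A$ and $\mathcal B$.

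(iv) $L\to\infty$, $\lambda=O(1)$ and $m'=O(m)$.

Condition (ii) is the usual meaning of finite Fisher information. It makes $g$ absolutely continuous with $g'^2\le I$, so $F'$, $G'$ and $\bar I$ are continuous. Condition (iii) then holds for every strictly increasing link, and it also allows a link with local dips. It implies $\bar I>0$. Condition (iv) allows $L$ to grow so slowly that some rows are empty. It also gives $K^2=O(m')$ and $K^2=O(m)$.

We record two consequences of (ii). Put

$$M(t)=\sup_\delta\frac{\|q_{t+\delta}-q_t\|_\nu}{|\delta|},\qquad \rho(t,\delta)=\frac{\|q_{t+\delta}-q_t-\delta\dot q_t\|_\nu}{|\delta|}.$$

The Hardy–Littlewood maximal inequality and Lebesgue's differentiation theorem give

$$\int M^2<\infty,\qquad 2M(t)\ge\rho(t,\delta)\to0\quad\text{as }\delta\to0,\text{ for almost every }t. \tag{2.1}$$

For such $t$ we have $2\dot q_t=s_tq_t$ and $\int s_t\,dP_t=0$.

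Our main result is the following.

**THEOREM 1.** *Suppose that (i) to (iv) hold. For each fixed $i$, $\hat I_i\to\bar I(a_i)$ in probability and*

$$\hat a_i-a_i^*=\frac1{L\bar I(a_i)}\sum_{j\ne i}\ \sum_{Y\text{ in cell }(i,j)}s_{a_i+b_j}(Y)+o_p(L^{-1/2}).$$

The cell $(i,i)$ is omitted only because $a_i+b_i$ need not have a density. If also $m=O(m')$, the theorem applies to the columns by symmetry. The first corollary gives confidence intervals, and the second shows that they cannot be improved.

**COROLLARY 1.** *Under (i) to (iv), any fixed number of the variables $(L\hat I_i)^{1/2}(\hat a_i-a_i^*)$ converge jointly to independent standard normal variables. The proportion of rows for which $\hat a_i\pm x(L\hat I_i)^{-1/2}$ covers $a_i^*$ tends in probability to $2\Phi(x)-1$.*

PROOF. Given the effects, the sums in Theorem 1 are independent centered compound Poisson variables. Their variances divided by $L$ tend to $\bar I(a_i)$ by the law of large numbers. Lindeberg's condition holds in probability because $EI(a_1+b_2)<\infty$. This proves the first claim. The rows are exchangeable, so the cases of one and two rows give the limiting mean and variance of the proportion. □

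**COROLLARY 2.** *Suppose that (i) to (iv) hold with the two sequences of effects independent. Let $\tilde a$ be any function of the data, the family $\{P_t\}$ and all effects other than $a_1$. Then, for $x>0$,*

$$\limsup P\big[\{L\bar I(a_1)\}^{1/2}|\tilde a-a_1^*|\le x\big]\le2\Phi(x)-1,$$

*and $\hat a_1$ attains the bound.*

PROOF. Given the other effects, $a_1^*$ is a known function of $a_1$ whose derivative is uniformly $1+o_p(1)$. We may therefore take the target to be $a_1$. Generate $a_1$ as $a+hL^{-1/2}$, truncated to $\mathcal A$, where $a$ has the law of $a_1$ and $h$ is an independent $N(0,B^2)$ variable. Since $a_1$ has a density, this changes its law by $o(1)$ in total variation. Now reveal $a$.

By (2.1), the average over $j$ of $\rho(a+b_j,hL^{-1/2})^2$ tends to 0 in mean. The usual expansion [van der Vaart (1998), Section 7.2] shows that the experiment in $h$ is locally asymptotically normal with information $\bar I(a)$. Its Bayes risk is asymptotically at least that of the limiting normal experiment [Le Cam and Yang (2000)], in which $h$ has posterior variance $\{\bar I(a)+B^{-2}\}^{-1}$. Let $B\to\infty$. Attainment follows from Corollary 1. □

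Step (c) also provides a diagnostic. Weisberg and Welsh found that the interactions in their example largely disappeared when the link was estimated. The next result gives a consistent test of whether some link removes the interaction in a two-way table. Let $\hat\tau$ be the minimum in step (c).

**THEOREM 2.** *Under (i) to (iv), $P(\hat\tau>1/K)\to0$.*

*Suppose instead that (i) and (iv) hold, and that the responses in cell $(i,j)$ have mean $\mu(a_i,b_j)$ and a variance continuous in $(a_i,b_j)$. Let $\mu$ be twice continuously differentiable with positive first partial derivatives on $\mathcal A\times\mathcal B$. If $\mu$ is not of the form $g\{e(a)+f(b)\}$ with $g,e,f$ continuous and increasing, then $P(\hat\tau>1/K)\to1$.*

## 3. Implementation and examples

**3.1. Implementation.** The method needs no starting value, and its tuning constants depend only on $L$. Step (c) is a symmetric eigenvector problem of order $2K$, which can be formed and solved in $O(K^4)$ operations. If $n=mL$ is the expected sample size, then $K^4=O(n)$, so the expected total work is $O(n+m\log m)$. A sample of exactly $n$ independently and uniformly chosen cells reduces to our scheme, with probability tending to 1, by retaining a Poisson number of them with mean $n-n^{2/3}$.

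**3.2. Examples.** We assume (i) and (iv) in each case.

A. *Generalized linear models.* Let the original response follow a regular one-parameter natural exponential family. Let its mean be a strictly increasing, absolutely continuous function of $a_i+b_j$, with square integrable derivative and values in the interior of the mean space. Then (ii) holds, and the monotone likelihood ratio gives (iii). Neither the link nor the exponential family need be known. For binary responses we obtain efficient ability estimates in the Rasch model with an unknown common item response curve. Examinees may greatly outnumber items.

B. *Paired comparisons.* Let each pair of $m$ players meet a Poisson number of times with mean $2\lambda$, and let $i$ beat $j$ with probability $g(a_i-a_j)$. Suppose that $0<g<1$, that $g(t)+g(-t)=1$, and that $g$ is strictly increasing and absolutely continuous with square integrable derivative. Enter each game in cell $(i,j)$ or $(j,i)$ at random, recording whether the row player won. Fill the diagonal with Poisson numbers of fair coin tosses. This is (1.1) with $b_j=-a_j$.

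Apply the method to the table and to its transpose. The two sums given by Theorem 1 are conditionally independent, and $I=g'^2/\{g(1-g)\}$ is even. Hence

$$\{2L\bar I(a_i)\}^{1/2}\{(\hat a_i-\hat b_i)/2-a_i^*\}\xrightarrow{d}N(0,1).$$

A player has about $2L$ games, so this is the bound for known $g$ and known opponents. One estimator is thus efficient under the Bradley–Terry model, under Thurstone's model and under every other such link.

C. *Transformation models.* Let $\Lambda(Y)=a_i+b_j+\varepsilon$, where $\Lambda$ is an unknown increasing bijection onto the line and $\varepsilon$ has an unknown density with finite Fisher information $I_0$ for location. Conditions (ii) and (iii) hold, and the asymptotic variance is $1/(LI_0)$. For standardized effects in this version of the model of Box and Cox (1964), nothing is lost by knowing neither the transformation nor the error density.

## 4. Discussion

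Some condition on the spread of the effects is necessary. If they take finitely many values with distinct sums, a small change in one value can be absorbed into the family. We do not claim that (i) is the weakest possible condition.

Like the classical theorems on adaptation, Theorem 1 is pointwise in the unknown family and gives no rate for the remainder. It concerns each fixed row, and so most rows, but does not bound the largest error. We have not studied small samples.

The proof uses random sampling of cells to make the three parts independent, so it does not cover exactly one response per cell. When $m'=o(m)$, it does not give efficient column estimates at their own faster rate. Links whose marginal means are not monotone would need a replacement for step (a). These cases, and layouts with more than two factors, remain open.

## APPENDIX

**Proofs of Theorems 1 and 2.** We work with one ordering of the three parts. Let $\phi$ and $\psi$ be the quantile functions of $a_1$ and $b_1$. By (i), they and their inverses are Lipschitz. Let $\alpha_k$ and $\beta_l$ be the means of the true effects in row group $k$ and column group $l$.

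Vectors and arrays are identified with step functions through $k=\lceil Ku\rceil$ and $l=\lceil Kv\rceil$, with undefined last entries set to 0. Then $\|\cdot\|$ is the $L^2$ norm. We write "ave" for an arithmetic mean, $C$ for constants, and $\Gamma$ for $O_p(1)$ variables that do not depend on the running indices.

We first show that sorting produces tight and regularly spaced groups.

**LEMMA 1.** *There are variables $\xi_i$, whose conditional moments of each order given the effects are bounded by constants, such that for all $k$ and all $i$ in group $k$,*

$$K|a_i-\phi(k/K)|\le\Gamma(1+|\xi_i|),\qquad \operatorname*{ave}_{k(i)=k}\{K|a_i-\phi(k/K)|\}^4\le\Gamma. \tag{A.1}$$

*Moreover,*

$$K(\alpha_{k+1}-\alpha_k)\to\phi'\quad\text{in }L^2(0,1),\text{ in probability}. \tag{A.2}$$

*The same holds for the columns, with variables $\xi_j'$.*

PROOF. Let $X_i$ be the row mean in step (a). Put $F_*(a)=\operatorname{ave}_jg(a+b_j)$ and $\xi_i=K\{X_i-F_*(a_i)\}$. Given the effects, the $\xi_i$ are independent. Their moments are bounded by Hoeffding's inequality, since the chance of fewer than $L/6$ responses is exponentially small in $L$.

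Let $D_a$ and $D_b$ be the differences between the empirical and true distribution functions of the effects. By Donsker's theorem and (iv), they are uniformly $O_p(1/K)$, and their oscillations over intervals of vanishing length are $o_p(1/K)$. The same is true of

$$F_*(a)-F(a)=-\int g'(t)D_b(t-a)\,dt. \tag{A.3}$$

Discarding an event of arbitrarily small probability, we condition on effects with $|D_a|,|D_b|\le C/K$. Any interval of length $1/K$ then contains at most $Cm/K$ of the $a_i$, or of the $F(a_i)$.

Let $H$ be the distribution function of $F(a_1)$, and $\hat H$ the empirical distribution function of the $X_i$. The probability that $x$ separates $X_i$ from $F(a_i)$ is at most $C\{1+K|F(a_i)-x|\}^{-2}$. Summing gives $|E\hat H-H|\le C/K$. Symmetrization and Doob's inequality give $E\sup|\hat H-E\hat H|\le Cm^{-1/2}$. Hence

$$\max_i|H(X_i)-k(i)/K|=O_p(1/K). \tag{A.4}$$

Since $a_i=\phi[H\{F(a_i)\}]$ and $\phi$ and $H$ are Lipschitz, the first bound in (A.1) follows.

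When that bound holds with $\Gamma\le C$, the average in (A.1) is at most

$$\frac{2K}m\sum_{i=1}^m d_i^4\,1\{C(1+|\xi_i|)\ge d_i\},\qquad d_i=K|a_i-\phi(k/K)|.$$

The indicators are independent, with means at most $C(1+d_i)^{-10}$. The displayed quantity therefore has mean $O(1)$ and variance $O(K/m)=O(1/K)$. Chebyshev's inequality and a union bound over $k$ give the second bound.

By (A.1), the left side of (A.2) is bounded by $\Gamma$, so it suffices to prove convergence in probability for almost every $u$. Let $a_0=\phi(u)$ be an interior Lebesgue point of the density of $a_1$, with value $f_0=1/\phi'(u)$. Put

$$F_0=F'(a_0),\qquad y_i=K(a_i-a_0),\qquad z_i=K\{X_i-F_*(a_0)\},$$

and give each row mass $K/m$. On bounded intervals the measure of the $y_i$ tends to $f_0\,dy$, and $z_i=F_0y_i+\xi_i+o_p(1)$ uniformly. The variance of a response drawn from a row with effect $a$ converges uniformly to a continuous function of $a$. Thus, for bounded $y_i$, the $\xi_i$ converge uniformly in law to a common centered normal variable $\xi$.

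Since $K/m\to0$, the measure of the points $(y_i,z_i)$ converges vaguely in probability to that of $(y,F_0y+\xi)$, where $y$ has measure $f_0\,dy$. Also $|z_i-\xi_i|\ge|y_i|/C-C$. By the moment bounds, points with bounded $z_i$ and large $|y_i|$ contribute negligibly to the mass and to the integral of $|y|$.

It follows that an interval of $z$ values of length $\ell$ and midpoint $\bar z$ has limiting mass $f_0\ell/F_0$, and that the integral of $y$ over it tends to this mass times $\bar z/F_0$. The convergence is uniform over subintervals of a bounded set, by monotonicity for the positive and negative parts of $y$.

By (A.4), groups $\lceil Ku\rceil$ and $\lceil Ku\rceil+1$ occupy adjacent intervals within $O_p(1)$ of $z=0$. Each has mass tending to 1, so each has length tending to $F_0/f_0$. Their means of $y$ therefore differ by $1/f_0+o_p(1)$, which proves (A.2).

For the columns, $K^2/(\lambda m)$ is bounded. The same argument applies along any subsequence on which it converges, with $\xi$ possibly degenerate. □

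Let $W_{kl}$ be the average of $g(a_i+b_j)$ over block $(k,l)$, and put $w(u,v)=g\{\phi(u)+\psi(v)\}$. Lemmas 2 and 4 involve only the effects and the grouping. It is enough to prove them for nonrandom sequences along which $\Gamma$ is bounded and (A.2) holds for rows and columns.

**LEMMA 2.** *In probability, $W\to w$ uniformly, and*

$$K(W_{k+1,l}-W_{kl})\to\partial_1w,\qquad K(W_{k,l+1}-W_{kl})\to\partial_2w$$

*in $L^2$. Moreover, $\|T^\circ(W;\alpha,\beta)\|=o_p(1/K)$.*

PROOF. Uniform convergence follows from (A.1) and the continuity of $g$. For almost every $(u,v)$, $g$ has a tangent line $\ell$ at $t=\phi(u)+\psi(v)$. The difference $|g(x)-\ell(x)|$ is $o(|x-t|)$ and is at most $4M(t)|x-t|$. Consider

$$K|W_{rl}-\ell(\alpha_r+\beta_l)|\quad(r=k,k+1),\qquad K\sup_x|g(x)-\ell(x)|,$$

where $x$ ranges between $\alpha_k+\beta_l$ and $\alpha_{k+1}+\beta_l$. By (A.1), these quantities tend to 0 and are bounded by $CM(t)$. As $t$ has a bounded density under $du\,dv$, they tend to 0 in $L^2$ by (2.1). Together with (A.2) and the boundedness of its left side, this gives the limit of the row differences. The column differences are treated in the same way.

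The trapezoidal rule is exact for $\ell$. Hence, if $\mathcal G'=g$,

$$\tfrac12(W_{kl}+W_{k+1,l})(\alpha_{k+1}-\alpha_k)=\mathcal G(\alpha_{k+1}+\beta_l)-\mathcal G(\alpha_k+\beta_l)+K^{-2}\epsilon_{kl},$$

with $\|\epsilon\|\to0$, and likewise for columns. Both sums in (1.4) telescope. Apart from an array of norm $o(1/K)$, their difference is $\mathcal G(\alpha_k+\beta_1)-\mathcal G(\alpha_1+\beta_l)$, which is removed by fitting row and column means. □

The next lemma shows that the limiting equation has no other solutions.

**LEMMA 3.** *Let $e\in L^2(\mathcal A)$ and $f\in L^2(\mathcal B)$. Suppose that*

$$g(a+b)\{e(a)-f(b)\}-\int^a g'(x+b)e(x)\,dx+\int^b g'(a+x)f(x)\,dx \tag{A.5}$$

*is almost everywhere a function of $a$ plus a function of $b$, the integrals starting at the left endpoints. Then $e$ and $f$ are affine with the same slope.*

PROOF. We first show that $e$ and $f$ lie in $H^1$, the space of absolutely continuous functions with square integrable derivative. Let $\chi$ be smooth with compact support inside $\mathcal B$, and put $c(a)=\int g'(a+b)\chi(b)\,db$, a smooth function. Multiplying (A.5) by $-\chi'(b)$ and integrating shows that

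$$c(a)e(a)+\int g'(a+b)\chi(b)f(b)\,db+\int g(a+b)\chi'(b)f(b)\,db-\int^ac'e$$

is constant. The last two terms are in $H^1$. Since $g$ is constant on no interval, there are finitely many $\chi_r$ whose functions $c_r$ have no common zero in $\mathcal A$. Multiplying by $c_r/\sum c_r^2$ and summing gives

$$e(a)=e_0(a)+\sum_rd_r(a)\int g'(a+b)\chi_r(b)f(b)\,db,$$

with $e_0\in H^1$ and $d_r$ smooth.

Let $\omega_e(h)$ be the $L^2$ norm of $e(\cdot+h)-e$ on its domain, and define $\omega_f$ similarly. Write $g'$ as a smooth function plus a function of $L^1$ norm at most $\epsilon$. For small $h>0$, Young's inequality gives

$$\omega_e(h)\le C_\epsilon h+C\epsilon\,\omega_f(h),$$

where $C$ does not depend on $\epsilon$. The same holds with $e$ and $f$ interchanged. Taking $C\epsilon<1/2$ gives $\omega_e(h)+\omega_f(h)=O(h)$, so $e,f\in H^1$.

Now integrate (A.5) by parts and take its increments over rectangles. This yields

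$$g'(a+b)\{e'(a)-f'(b)\}=0\quad\text{almost everywhere}.$$

For real $x$, let $\gamma$ be the convolution of the indicators of $\{e'<x\}$ and $\{f'>x\}$. Then $\int|g'|\gamma=0$. Since $\gamma$ is continuous and $g$ is constant on no interval, $\gamma=0$, so one of the two sets is null. Hence $\operatorname{ess\,sup}f'\le\operatorname{ess\,inf}e'$. Interchanging $e$ and $f$ completes the proof. □

Let $\theta$ be the pair $(\alpha,\beta)$ with each vector centered.

**LEMMA 4.** *For all centered $e,f\in R^K$ with $(e,f)$ orthogonal to $\theta$,*

$$\|e\|+\|f\|\le\Gamma\,\|T^\circ(W;e,f)\|,$$

*on an event of probability tending to 1.*

PROOF. Otherwise there is a sequence of such pairs with $\|e\|^2+\|f\|^2=1$ and $\|T^\circ\|\to0$. Pass to a subsequence with weak limits $e_*$ and $f_*$. By summation by parts, the first sum in (1.4) equals

$$W_{kl}e_k-W_{1l}e_1-\sum_{r<k}(W_{r+1,l}-W_{rl})\frac{e_r+e_{r+1}}2.$$

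The second term depends only on $l$ and does not affect $T^\circ$. In the last term, $(e_r+e_{r+1})/2$ tends weakly to $e_*$. By Lemma 2, the operator applied to it converges in Hilbert–Schmidt norm to the one with kernel $1\{x<u\}\partial_1w(x,v)$. The last sum therefore converges strongly to $\int_0^u\partial_1w(x,v)e_*(x)\,dx$. The second sum in (1.4) is treated in the same way.

Taking weak limits and substituting $a=\phi(u)$, $b=\psi(v)$, we find that $(e_*,f_*)$ satisfies the hypothesis of Lemma 3. It is thus a multiple of the centered pair $(\phi,\psi)$, which is the strong limit of $\theta$. Orthogonality forces $e_*=f_*=0$.

The integral terms now tend to 0, so $\|\{w(e-f)\}^\circ\|\to0$. Put $w_1=\int w\,dv$ and $w_2=\int w\,du$. Integral operators with bounded kernels are compact, so

$$\{w(e-f)\}^\circ=(w-w_1)e-(w-w_2)f+o(1)$$

in $L^2$, and the inner product of the two terms on the right tends to 0. By (iii) and continuity, $\int(w-w_1)^2dv$ and $\int(w-w_2)^2du$ are bounded away from 0. Hence $\|e\|^2+\|f\|^2\to0$, a contradiction. □

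**LEMMA 5.** *We have $\hat\tau=o_p(1/K)$ and $\|\hat\alpha-(\alpha-\bar a)/\sigma_m\|=o_p(1/K)$.*

PROOF. The block counts are Poisson with means asymptotic to $m/3$, so all exceed $m/6$ with probability tending to 1. Given the counts, groups and effects, the entries of $\Xi=\hat W-W$ are independent and centered, with fourth moments $O(m^{-2})$. Thus

$$E\operatorname{tr}\{(\Xi\Xi^T)^2\}=O(K^3/m^2)\to0,$$

and the spectral norm $\|\Xi\|_{\rm op}$ is $o_p(1)$. If $\Delta e$ and $\Delta f$ are the vectors of successive differences, (1.4) gives

$$\|T(\Xi;e,f)\|\le\|\Xi\|_{\rm op}(\|\Delta e\|+\|\Delta f\|). \tag{A.6}$$

Therefore Lemma 4 holds with $\hat W$ in place of $W$. Since $\|\Delta\alpha\|+\|\Delta\beta\|=O_p(1/K)$, Lemma 2 and (A.6) give $\|T^\circ(\hat W;\theta)\|=o_p(1/K)$. The norm of $\theta$ has a positive limit, so $\hat\tau=o_p(1/K)$.

Write the minimizer as $c\theta+\theta^\perp$, with $\theta^\perp$ orthogonal to $\theta$. Then $\|T^\circ(\hat W;\theta^\perp)\|=o_p(1/K)$, so $\theta^\perp$ has norm $o_p(1/K)$ and $|c|$ has a positive limit. By (A.1), the $m$ values $\alpha_{k(i)}$ have mean $\bar a$, variance $\sigma_m^2-O_p(K^{-2})$ and a positive limiting correlation with $k(i)$. Standardizing gives the result. □

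From now on we consider row 1. Put $k=k(1)$, $t_j=a_1+b_j$ and $\hat s_j=\hat s_{k,l(j)}$, and write $\|\cdot\|_t$ for the norm in $L^2(P_t)$. The rows are exchangeable, the groups have asymptotically equal sizes, and $k\mapsto k'$ is at most two-to-one. Lemma 5 therefore gives

$$\hat\alpha_r=(\alpha_r-\bar a)/\sigma_m+o_p(1/K),\qquad r=k,k'. \tag{A.7}$$

Averages over $j$ will exclude $j=1$. The remaining columns are exchangeable, and each $t_j$ has the same bounded density. We use the following averaging principle. Suppose that the pairs $(Z_j,U_j)$ are identically distributed, that $0\le Z_j\le\Gamma U_j$, that $U_2$ is uniformly integrable and that $Z_2=o_p(1)$. Then $\operatorname{ave}_jZ_j=o_p(1)$, because $E\min(Z_2,CU_2)\to0$ for every $C$.

**LEMMA 6.** $\operatorname{ave}_j\|\hat s_j-s_{t_j}\|_{t_j}^2=o_p(1)$.

PROOF. Fix $j\ge2$ and write $t=t_j$ and $l=l(j)$. We use vectors indexed by the intervals in step (d), with entrywise products and Euclidean norm $|\cdot|$. Let $x_0$, $x$ and $x'$ contain the square roots of the interval probabilities under $P_t$ and under the average response distributions in blocks $(k,l)$ and $(k',l)$. Let $\hat x$ and $\hat x'$ be the empirical versions of the last two.

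A proportion based on $N$ observations satisfies $E(\hat p^{1/2}-p^{1/2})^2\le1/N$. Hence

$$V_j=K^{1/2}(|\hat x-x|+|\hat x'-x'|)\quad\text{satisfies}\quad EV_j^2=O(K\kappa/m)\to0.$$

Let $\delta$ be the sum of the effects in a uniformly chosen cell of a block, minus $t$. By (A.1), its $L^4$ norm over block $(k,l)$ is at most $\Gamma(1+|\xi_j'|)/K$. Over block $(k',l)$, the same bound holds for $\delta-d$, where $d=\phi(k'/K)-\phi(k/K)$ has exact order $K^{-1/2}$. By (A.7), $(\hat\alpha_{k'}-\hat\alpha_k)/d\to1$ in probability.

Each entry of $x$ or $x'$ is the norm of $q_{t+\delta}$, restricted to an interval, in $L^2$ of the product of $\nu$ and the law of $\delta$. The triangle inequality gives

$$K|x-x_0|+K^{1/2}|x'-x_0|\le\Gamma M(t)(1+|\xi_j'|).$$

Put $z=2(\hat x'-\hat x)/(\hat\alpha_{k'}-\hat\alpha_k)$. Then $\hat s_j\hat x$ is $z$ truncated entrywise at $\pm\kappa\hat x$, so

$$\|\hat s_j\|_t\le|z|+\kappa|\hat x-x_0|\le\Gamma\{M(t)(1+|\xi_j'|)+V_j\}.$$

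The square of the expression in braces is uniformly integrable, by (2.1) and the conditional moment bounds on $\xi_j'$. Also $\|s_t\|_t\le2M(t)$. By the averaging principle, it remains to prove convergence in probability for $j=2$.

Let $s^B$ be $s_t$ truncated at $\pm B$, let $\epsilon_B=\|s_t-s^B\|_t$, and let $\bar s^B$ be the vector of conditional means of $s^B$ on the intervals under $P_t$. In the norms defining $x'$, replace $q_{t+\delta}$ by $q_t(1+\delta s^B/2)$. By (2.1) and the fourth moment bound, this changes $x'$ by at most $K^{-1/2}\{o_p(1)+\Gamma\epsilon_B\}$, where $\Gamma$ does not depend on $B$. The new entries are

$$x_0\{1+(\operatorname{ave}\delta)\,\bar s^B+O(B^2\operatorname{ave}\delta^2)\}^{1/2}=x_0\{1+d\,\bar s^B/2+o_p(K^{-1/2})\},$$

uniformly over the intervals. Since $|\hat x-x_0|$ and $|\hat x'-x'|$ are $o_p(K^{-1/2})$, we obtain

$$|z-\bar s^B\hat x|\le o_p(1)+\Gamma\epsilon_B.$$

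Once $\kappa\ge B$, truncation cannot move $z$ further from $\bar s^B\hat x$. Therefore

$$\|\hat s_j-\bar s^B\|_t\le|z-\bar s^B\hat x|+2\kappa|\hat x-x_0|\le o_p(1)+\Gamma\epsilon_B.$$

By martingale convergence, $\|\bar s^B-s^B\|_t\to0$. Letting $B\to\infty$ completes the proof. □

**Completion of the proof of Theorem 1.** Let $E_3$ denote expectation over the third part, given the effects and the first two parts. For $i$ in group $k$, put $\delta_i=a_i-a_1$. Then

$$E_3S_i=\frac1{m'}\sum_{j=1}^{m'}\int\hat s_j\,dP_{t_j+\delta_i},\qquad E_3Q_i=\frac1{m'}\sum_{j=1}^{m'}\|\hat s_j\|^2_{t_j+\delta_i}.$$

Column 1 contributes at most $\kappa/m'=o(1/K)$ to the first expression and $\kappa^2/m'=o(1)$ to the second. For $j\ge2$, expanding $q_{t_j+\delta_i}^2$ gives

$$\left|\int\hat s_j\,d(P_{t_j+\delta_i}-P_{t_j})-\delta_i\int\hat s_js_{t_j}\,dP_{t_j}\right|\le2|\delta_i|\rho(t_j,\delta_i)\|\hat s_j\|_{t_j}+\kappa M(t_j)^2\delta_i^2. \tag{A.8}$$

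By (A.1), $\operatorname{ave}_i(K\delta_i)^4=O_p(1)$. By (2.1) and the averaging principle, $\operatorname{ave}_{i,j}K^2\delta_i^2\rho(t_j,\delta_i)^2=o_p(1)$. Lemma 6 and the law of large numbers show that both $\operatorname{ave}_j\|\hat s_j\|_{t_j}^2$ and $\operatorname{ave}_j\int\hat s_js_{t_j}\,dP_{t_j}$ tend to $\bar I(a_1)$. Averaging (A.8) and using the Cauchy–Schwarz inequality, we find

$$E_3(S_1-\bar S_k)=(a_1-\alpha_k)\bar I(a_1)+o_p(1/K). \tag{A.9}$$

Also $\big|\|\hat s_j\|_{t_j+\delta_i}-\|\hat s_j\|_{t_j}\big|\le\kappa M(t_j)|\delta_i|$, so $E_3\bar Q_k\to\bar I(a_1)$ in probability.

The sums in step (e) are conditionally compound Poisson. The conditional variance of $\bar S_k$ is thus $O_p\{K/(mL)\}=o_p(1/L)$. That of $\bar Q_k$ is at most $\kappa^2$ times as large, so $\bar Q_k\to\bar I(a_1)$ in probability.

Let $Z$ be the part of the double sum in Theorem 1 that comes from the third part. Then $S_1-E_3S_1-3Z/L$ has conditional mean 0 and conditional variance at most

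$$\frac3L\Big\{\operatorname{ave}_j\|\hat s_j-s_{t_j}\|^2_{t_j}+\kappa^2/m'\Big\}=o_p(1/L).$$

Combining this with (A.7) and (A.9), we see that (1.5) equals

$$\frac{\alpha_k-\bar a}{\sigma_m}+(a_1-\alpha_k)+\frac{3Z}{L\bar I(a_1)}+o_p(1/K).$$

Since $a_1-\alpha_k=O_p(1/K)$ and $\sigma_m\to1$, the first two terms sum to $a_1^*+o_p(1/K)$. Averaging over the three cyclic orderings proves the theorem for row 1, and exchangeability gives it for every fixed row. □

**Proof of Theorem 2.** The first claim is part of Lemma 5. For the second, replace $g(a+b)$ by $\mu(a,b)$ in the definitions of $F$, $G$, $F_*$, $W$ and $w$. In place of (A.3) we have $F_*(a)-F(a)=-\int\partial_2\mu(a,b)D_b(b)\,db$, which obeys the same size and oscillation bounds. The proof of Lemma 1 is otherwise unchanged. The limits of $W$ and its differences in Lemma 2 follow by Taylor expansion.

The limiting equation now says that

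$$\mu(e-f)-\int^a\partial_1\mu\;e+\int^b\partial_2\mu\;f$$

is a function of $a$ plus a function of $b$. Integrate against $-\chi'$ as in Lemma 3, with $\chi\ge0$ and not identically zero. The coefficient of $e$ is $\int\partial_2\mu\,\chi\,db>0$, and all other terms are in $H^1$. Thus $e\in H^1$, and likewise $f\in H^1$. Increments over rectangles give $e'\partial_2\mu=f'\partial_1\mu$ almost everywhere.

It follows that $e'$ and $f'$ either both vanish, or have continuous versions of the same strict sign. In the second case $\mu$ is constant on the level curves of $e(a)+f(b)$, which are connected, so $\mu$ has the excluded form. The only centered solution is therefore 0. The proof of Lemma 4 now applies to all centered pairs, without the orthogonality restriction. By (A.6), $1/\hat\tau=O_p(1)$. □
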